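# A row-wise backward stable method for the nonsymmetric generalized eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normwise backward stability of the QR and QZ algorithms says little about a matrix or pencil whose rows differ greatly in size. We give a deterministic method that computes, in working precision, all the eigenvalues and right Schur vectors of any $n\times n$ complex pencil $A-\lambda B$ having no identically zero row. The computed eigenvalues are exactly those of a single pencil in which each row of $A$ and each row of $B$ has undergone a relative change $O(n^6u)$, where $u$ is the unit roundoff. We assume that $n^6u$ is sufficiently small and that overflow and underflow do not occur. The bound contains no growth factor or condition number and is independent of the sizes of the rows. The method costs $O(n^4)$ flops, up to logarithmic factors, if its calls to the QZ algorithm converge, and $O(n^7\log u^{-1})$ flops in all cases. We also give a second method, based on the periodic QZ algorithm. When that algorithm converges in $O(n)$ sweeps the cost is cubic in $n$, but the cost and the error bound both acquire a factor logarithmic in the range of the scaling.

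**Key words.** generalized eigenvalue problem, graded matrix, Schur decomposition, row-wise backward stability, rounding error analysis, deflation, secular equation, periodic QZ algorithm

**AMS subject classifications.** 65F15, 65G50

## 1. Introduction.

Consider the generalized eigenvalue problem

$$Az=\lambda Bz,\qquad A,B\in\mathbb C^{n\times n}.\tag{1.1}$$

We write $a_i$ and $b_i$ for the rows of $A$ and $B$. Our only assumption on the data is that $a_i$ and $b_i$ are never both zero. We call a method *row-wise backward stable* if the $n$ numbers it returns are, with multiplicities, the eigenvalues of one pencil $(A+\Delta A)-\lambda(B+\Delta B)$ with

$$\|\Delta a_i\|_2\le\epsilon\|a_i\|_2,\qquad \|\Delta b_i\|_2\le\epsilon\|b_i\|_2,\qquad i=1{:}\,n,\tag{1.2}$$

where $\epsilon$ is the unit roundoff $u$ times a polynomial in $n$.

This is much stronger than the normwise stability of the QZ algorithm [18]. For example, let $B=I$ and $A=DC$, where $D$ is diagonal and $C$ is nonsingular with rows of unit norm. A row-wise perturbation of $A$ has the form $A(I+C^{-1}E)$ with $\|E\|_2\le\sqrt n\,\epsilon$. To first order, the *relative* error in a simple eigenvalue is then at most $\|C^{-1}E\|_2$ times its usual condition number, however small the eigenvalue is (cf. [10]). A normwise bound gives no such information about eigenvalues smaller than $u\|A\|_2$.

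If no row of $A$ or $B$ is zero, we can factor out the row norms, $A=D_AF$ and $B=D_BG$, and write (1.1) as

$$Fz=\lambda WGz,\qquad W=D_A^{-1}D_B=\operatorname{diag}(w_i).\tag{1.3}$$

The task is to confine the backward error to $F$ and $G$. Scaling the equations does not change the weights $w_i$, so equilibration does not remove them. When $w_i$ tends to $0$ or $\infty$, the $i$th equation becomes a linear constraint on the eigenvectors belonging to finite nonzero eigenvalues.

The corresponding task for least squares is well understood. Powell and Reid [21] and Cox and Higham [5] obtained row-wise bounds for pivoted Householder QR factorization. In [6], which is the starting point for this work, Cox and Higham express each step as an update of the unweighted data, and so carry the bounds over to infinite weights, that is, to equality constraints. That update is not orthogonal, and the bounds involve a growth factor that can be exponential in $n$.

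For eigenvalue problems, methods that are provably insensitive to scaling are known for positive definite matrices [8], for singular values [7], and for special nonsymmetric classes such as totally nonnegative matrices [16]. Stewart [22] analyzes the eigensystems of general graded matrices. The recent nonsymmetric eigensolvers with complete proofs [1], [4] have normwise guarantees. For matrix polynomials one can use different scalings for eigenvalues of different magnitudes [11], [20], but eigenvalues obtained from different scalings belong to different perturbed problems. Tisseur and Van Barel [23] need a bound of the form (1.2) for the transpose of a graded companion pencil, and they adopt it, on numerical evidence, as an assumption about the QZ algorithm [23, Assumption 1]. We know of no method that has been proved to satisfy (1.2) in working precision, even for $B=I$.

In this work we construct such a method. As in [6], we keep the weights apart from the data. The new feature is that the weights are recomputed after every deflation, in such a way that the unweighted matrices undergo nearly orthonormal transformations. Hence there is no growth factor. Theorem 4.6 establishes (1.2) with $\epsilon=O(n^{11/2}u)$ in the standard model of arithmetic, provided that $n^6u$ is sufficiently small. Neither this bound nor the bound on the operation count depends on the weights, and the pencil may be defective or singular. Corollary 4.7 treats the standard eigenproblem, including matrices $D_1CD_2$ graded on both sides. Section 5 gives a cheaper method for weights of moderate range.

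## 2. One stage of the method.

In this section the arithmetic is exact. Let the pencil (1.3) have order $m$, with $w_1>\dots>w_m>0$. A stage finds one eigenpair and replaces the pencil by one of the same form and of order $m-1$. From now on $\|\cdot\|$ denotes the 2-norm.

For $\lambda\ne0$ define

$$N(\lambda)=\operatorname{diag}\bigl(\max(1,|\lambda|w_i)\bigr),\quad P(\lambda)=N(\lambda)^{-1}(F-\lambda WG),\quad \chi(\lambda)=\det(F-\lambda WG).\tag{2.1}$$

Note that

$$\|N(\lambda)^{-1}\|\le1,\qquad\|\lambda N(\lambda)^{-1}W\|\le1.\tag{2.2}$$

Suppose that $z$ is a unit vector for which $P(\lambda)z$ is small. Put $f=Fz$, $g=Gz$, and

$$y_i=\begin{cases}g_i,&|\lambda|w_i\le1,\\ f_i/(\lambda w_i),&\text{otherwise.}\end{cases}\tag{2.3}$$

Then $\|y-g\|$ and $\|\lambda Wy-f\|$ are at most $\|P(\lambda)z\|$. After small changes to $F$ and $G$ we therefore have $Gz=y$ and $Fz=\lambda x$, where $x=Wy$.

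To deflate this eigenpair, let $H=[\,z\ \ H_2\,]$ be unitary. We seek $m\times(m-1)$ matrices $X$ and $Y$ with orthonormal columns, and a positive diagonal matrix $W'$, such that

$$WX=YW',\qquad X^*x=0,\qquad Y^*y=0.\tag{2.4}$$

The third equation follows from the first two. For every $\mu$ we then have

$$X^*(F-\mu WG)H_2=F'-\mu W'G',\qquad F'=X^*FH_2,\quad G'=Y^*GH_2,\tag{2.5}$$

and this pencil carries the remaining eigenvalues.

Equations (2.4) describe the singular value decomposition of $W$ restricted to the hyperplane $x^\perp$, which is given by a secular equation [12]. Assume that no $x_i$ is zero, and set

$$\phi(t)=\sum_{i=1}^m\frac{|x_i|^2}{w_i^2-t},\qquad \xi(t)=(W^2-tI)^{-1}x.\tag{2.6}$$

The function $\phi$ has one zero $t_j$ in each interval $(w_{j+1}^2,w_j^2)$. The $j$th columns of $X$ and $Y$ are $\xi(t_j)$ and $W\xi(t_j)$, normalized.

As usual [3], the differences $w_i^2-t_j$ must be obtained without cancellation. We parametrize the $j$th interval by $t=(w_{j+1}^2+sw_j^2)/(1+s)$, $s>0$. Then

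$$d_i(s):=(1+s)(w_i^2-t)=(w_i-w_{j+1})(w_i+w_{j+1})+s(w_i-w_j)(w_i+w_j),\tag{2.7}$$

and the two terms on the right never have opposite signs. The secular equation becomes $\psi_j(s)=1$, where

$$\psi_j(s)=\sum_{i\le j}\frac{|x_i|^2}{|d_i(s)|}\Bigg/\sum_{i>j}\frac{|x_i|^2}{|d_i(s)|}.\tag{2.8}$$

In floating point arithmetic the computed columns need not be orthogonal. The established remedy is to recompute $x$ from the computed zeros [13]. Here a normwise small change in $x$ is not enough, because it may be a large change in $y=W^{-1}x$. On the other hand, we need orthogonality only to within about $1/n$, as long as (2.4) holds accurately. We will obtain it by moving tiny entries of $f$ and $g$ away from zero.

It remains to find $\lambda$. If the QZ algorithm is applied to

$$N(\rho)^{-1}F-\mu\,\rho N(\rho)^{-1}WG,\qquad\rho>0,\tag{2.9}$$

then any computed eigenvalue $\mu$ of moderate modulus gives a suitable $\lambda=\rho\mu$. We must choose $\rho$ so that such a $\mu$ exists whatever the rounding errors are. We do this by locating a change in the slope of $\log|\chi(\rho)|$ as a function of $\log\rho$. An evaluation of $\chi$ can be inaccurate only where $P$ is nearly singular, and at such a point the search is already over.

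## 3. The complete method.

Let $n$ be the order of the original problem, and put

$$\ell=\log_2u^{-1},\qquad\eta=n^{5/2}u,\qquad\theta=c_1n^3u,\qquad\tau=c_1n^4u,$$

where $c_1$ is a sufficiently large absolute constant. The method is built from four procedures.

**PROBE**$(\lambda)$. Form $P(\lambda)$ and compute its triangular factor $R$ by Householder QR factorization. Replace any zero diagonal entry of $R$ by $u$. Solve $Rv_j=e_j$ for $j=1{:}\,m$. If $\|v_j\|\ge1/\tau$ for some $j$, the probe *hits* and returns $\lambda$ and $v=v_j$. Otherwise it *misses* and returns $\widehat\chi(\lambda)=|\det R|\det N(\lambda)$.

**FIND.** This procedure stops, and returns $\lambda$ and $v$, as soon as any probe hits. An integer $k$ is classified by two probes: it is *rising* if $\widehat\chi(2^{k+1})\ge1.4\,\widehat\chi(2^k)$, and *flat* otherwise.

1. Let $k_0$ be the largest integer with $2^{k_0+1}w_1\le u$. Let $j$ be the first index with $w_{j+1}\le u^2w_j/4$, where $w_{m+1}=0$, and let $k_1$ be the smallest integer with $2^{k_1}w_j\ge1/u$. Classify $k_0$ and $k_1$, and use bisection to find a flat $k$ for which $k+1$ is rising. Put $\rho=2^k$.
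2. Apply at most $30m$ sweeps of the complex QZ algorithm to (2.9). If it converges, choose a computed eigenvalue with $1/(100n)\le|\mu|\le100n$ and probe at $\rho\mu$.
3. If it does not converge, use the following safeguard.

The safeguard is a form of Weyl's exclusion method (see [19]). To *test* a pair $(\zeta,r)$, probe at $\zeta$ and at the points $\zeta+r\omega$. Here $\omega$ runs over the $m'$th roots of unity, and $m'$ is the least power of 2 exceeding $m$. The test is *positive* if $\widehat\chi(\zeta+r\omega)\ge2\widehat\chi(\zeta)$ for some $\omega$. To *scan* a region with radius $r$, take a square grid of mesh $r/4$ and test $(\zeta,r)$ at the grid points within $r/4$ of the region, stopping at the first positive test.

- (a) For the powers of two $\rho'\in[\rho/(100n),50n\rho]$, scan the annulus $\rho'\le|\lambda|\le2\rho'$ with radius $\rho'/(40n)$, until a positive pair is found.
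- (b) Given a positive pair $(\zeta,r)$, scan the disc $|\lambda-\zeta|\le2nr$ with radius $r/2$. Repeat with the new positive pair.

**WEIGHTS**$(W,y)$. Put $x=Wy$. For $j=1{:}\,m-1$ do the following.

1. With $s_0=|x_{j+1}/x_j|^2$, apply $2\ell$ steps of bisection to $\psi_j(s)=1$ on $[u^3s_0,u^{-3}s_0]$, using geometric means as midpoints. Let $s_j$ be either final endpoint.
2. Normalize the vector $(x_i/d_i(s_j))_{i=1}^m$ to obtain $X(:,j)$. Put $w_j'=\|WX(:,j)\|$ and $Y(:,j)=WX(:,j)/w_j'$.

**REDUCE**$(F,G,W)$.

1. Permute the rows of the pencil so that $w_1\ge\dots\ge w_m$. For $i=2{:}\,m$, replace $w_i$ by $\min(w_i,(1-2u)w_{i-1})$.
2. Obtain $\lambda$ and $v$ from FIND. Form a Householder matrix $H=[\,z\ \ H_2\,]$ whose first column is a multiple of $v$.
3. Compute $f=Fz$ and $g=Gz$. Replace every entry of $f$ and $g$ of modulus less than $\theta$ by $\theta$. Compute $y$ from (2.3).
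4. If $m=1$, return $\lambda$ and $Z=H$. Otherwise obtain $X,Y,W'$ from WEIGHTS and form $F'$ and $G'$ as in (2.5).
5. Call REDUCE$(F',G',W')$, obtaining $m-1$ eigenvalues and a matrix $Z'$. Return $\lambda$ followed by these eigenvalues, and $Z=H\operatorname{diag}(1,Z')$.

Rows with weight $0$ or $\infty$ are removed at the outset, in the way that the null space method removes the constraints of a least squares problem.

**ALGORITHM RS.** *This algorithm computes the eigenvalues and right Schur vectors of* (1.1).

1. Move to the bottom the $p$ rows in which $a_i$ or $b_i$ is zero. Let $C\in\mathbb C^{p\times n}$ contain the nonzero member of each such pair. Compute a Householder RQ factorization $CZ_0=[\,0\ \ R_0\,]$, and write $Z_0=[\,Z_{01}\ \ Z_{02}\,]$, where $Z_{02}$ has $p$ columns.
2. Write the first $n-p$ rows of $A$ and $B$ as $D_AF_0$ and $D_BG_0$. The diagonal entries of $D_A$ and $D_B$ are powers of 2 lying between $2\sqrt n$ and $8\sqrt n$ times the corresponding row norms.
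3. If $p<n$, call REDUCE$(F_0Z_{01},\,G_0Z_{01},\,D_A^{-1}D_B)$, obtaining $\lambda_1,\dots,\lambda_{n-p}$ and $Z_1$.
4. For $i>n-p$, put $\lambda_i=0$ if $a_i=0$ and $\lambda_i=\infty$ if $b_i=0$. Return the $\lambda_i$ and $Z=Z_0\operatorname{diag}(Z_1,I)$.

## 4. Numerical stability.

We use binary floating point arithmetic satisfying the standard model [15, section 2.2] for the four operations and the square root, without overflow or underflow. Comparisons and operations on exponents are exact. The data are floating point numbers, and hats distinguish computed quantities where necessary.

Constants are chosen in the following order. Those hidden by $O(\cdot)$ in the lemmas are absolute and do not depend on $c_1$. Next, $c_1$ is taken large enough. Finally, we assume throughout this section that

$$n^6u\le c_0\tag{4.1}$$

for a small enough absolute constant $c_0$. In the theorems, $c$ denotes an absolute constant.

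We use the following standard results for matrices of order at most $n$ and norm $O(1)$; see [15, Chapters 3, 8, and 19] and [18].

- Matrix products, and explicitly formed Householder matrices and their products in a QR factorization, have errors of norm $O(\eta)$.
- Householder QR factorization has relative backward error $O(n^2u)$ in each column, and hence backward error $O(\eta)$ in norm.
- Solving a triangular system by substitution has backward error $O(n^{3/2}u)$ in norm.
- If the QZ algorithm converges in $O(n)$ sweeps, the computed triangular pair is an exact generalized Schur form of a pair within $O(\eta)$ of the given one.

In Lemmas 4.1–4.3 we assume that $m\le n$, that $w_1>\dots>w_m>0$, and that $\|F\|,\|G\|\le2$. By (2.2), $\|P(\lambda)\|\le4$.

**LEMMA 4.1.** *If the probe at $\lambda$ hits, then $\|P(\lambda)v\|\le2\tau\|v\|$. If it misses, then*

$$\sigma_{\min}(P(\lambda))\ge c_1n\eta/4,\tag{4.2}$$

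*and every $\widetilde P$ with $\|\widetilde P-P(\lambda)\|\le c_1\eta/1000$ is nonsingular and satisfies*

$$0.99\le\frac{\widehat\chi(\lambda)}{|\det\widetilde P|\,\det N(\lambda)}\le1.01.\tag{4.3}$$

*Proof.* By (2.2), the error in forming $P(\lambda)$ is bounded entrywise by $O(u)(|F|+|G|)$. Hence $\widehat R=Q^*(P(\lambda)+E)$, with $Q$ unitary and $\|E\|=O(\eta)$. The computed solutions satisfy $(\widehat R+E_j)v_j=e_j$ with $\|E_j\|=O(n^{3/2}u)$. For a hit,

$$\|P(\lambda)v\|/\|v\|\le(1+O(nu))\tau+O(\eta)\le2\tau.$$

For a miss, $V=[v_1,\dots,v_m]$ satisfies $\|V\|_F\le1.1\sqrt n/\tau$, and $\|\widehat RV-I\|\le O(n^{3/2}u)\|V\|_F\le1/2$. Thus

$$\sigma_{\min}(\widehat R)\ge\frac{\tau}{3\sqrt n}=\frac{c_1n\eta}{3},$$

which gives (4.2). Moreover, $Q^*\widetilde P=\widehat R(I+E')$ with $\|E'\|\le0.004/n$, so $|\det(I+E')|$ lies in $[0.996,1.005]$. Forming the product $\widehat\chi(\lambda)$ adds a relative error $O(nu)$, and (4.3) follows. □

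**LEMMA 4.2.** *FIND always ends with a hit at some $\lambda\ne0$. Steps 1 and 2 cost $O(n^3\log(n\ell))$ flops. If the QZ algorithm converges the safeguard is not reached; otherwise the safeguard costs $O(n^6\ell)$ flops.*

*Proof.* At each point of the argument we may assume that all earlier probes have missed.

*Step 1.* At $\lambda=2^{k_0}$ and $2^{k_0+1}$ we have $N(\lambda)=I$ and $\|P(\lambda)-F\|=O(u)$. Applying (4.3) at both points with $\widetilde P=F$ shows that $k_0$ is flat.

At $\lambda=2^{k_1}$ and $2^{k_1+1}$ we have $\lambda w_i\ge1/u$ for $i\le j$ and $\lambda w_i\le u$ for $i>j$. At both points $P(\lambda)$ is within $O(u)$ of the matrix formed by the first $j$ rows of $-G$ and the last $m-j$ rows of $F$. Between the two points $\det N(\lambda)$ increases by the factor $2^j$. By (4.3), $k_1$ is rising.

Bisection therefore finds the required $k$. Since $w_j\ge(u^2/4)^{j-1}w_1$, we have $k_1-k_0=O(n\ell)$, so $O(\log(n\ell))$ probes suffice. Each costs $O(n^3)$ flops.

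*Step 2.* Let $\widetilde A-\mu\widetilde B$ be any pencil whose coefficients are within $O(\eta)$ of those of (2.9). We claim that it has an eigenvalue in the annulus

$$1/(50n)\le|\mu|\le50n.\tag{4.4}$$

Put $q(\mu)=\det(\widetilde A-\mu\widetilde B)\det N(\rho)$. For $\mu=1,2,4$, the matrix $N(\rho\mu)^{-1}N(\rho)(\widetilde A-\mu\widetilde B)$ is within $O(\eta)$ of $P(\rho\mu)$. By (4.3), $q(\mu)\neq0$ and $\widehat\chi(\rho\mu)/|q(\mu)|\in[0.99,1.01]$. As $k$ is flat and $k+1$ is rising,

$$|q(2)/q(1)|<1.5,\qquad|q(4)/q(2)|>1.3.\tag{4.5}$$

Suppose that $q$ has no zero in (4.4), and that it has $J$ zeros of smaller modulus. For $\mu\in\{1,2\}$, a zero $\mu_*$ contributes to $q(2\mu)/q(\mu)$ the factor

$$\frac{2\mu-\mu_*}{\mu-\mu_*}=2+\frac{\mu_*}{\mu-\mu_*}=1+\frac{\mu}{\mu-\mu_*}.$$

This factor is $2(1+\delta)$ for a small zero and $1+\delta$ for a large one, with $|\delta|\le1/(24n)$. Both ratios in (4.5) therefore lie in $[0.95\cdot2^J,\,1.05\cdot2^J]$. This contradicts the second inequality if $J=0$ and the first if $J\ge1$, and the claim is proved.

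If the QZ algorithm converges, the claim shows that the choice in step 2 is possible. For the resulting $\lambda$,

$$\sigma_{\min}\bigl(N(\rho)^{-1}(F-\lambda WG)\bigr)=O(\eta)(1+|\lambda|/\rho),\qquad\|N(\lambda)^{-1}N(\rho)\|\le\max(1,\rho/|\lambda|).$$

Hence $\sigma_{\min}(P(\lambda))=O(n\eta)$. For large $c_1$ this contradicts (4.2), so the probe hits.

*The safeguard.* By (2.2), for any $\lambda'$,

$$\|N(\lambda)^{-1}(F-\lambda'WG)-P(\lambda)\|\le2|\lambda'-\lambda|/|\lambda|.\tag{4.6}$$

A round of (b) moves the center by at most $3nr$, so all rounds together move it by at most $0.16\rho'$. All points probed thus have modulus between $\rho'/2$ and $3\rho'$. The sample points $\zeta+r\omega$ are computed with relative error $O(\eta)$. By (4.6) and (4.3), the values used in a test agree with $|\chi|$ at the exact sample points to within one percent.

Let $\operatorname{dist}(\zeta)$ be the distance from $\zeta$ to the nearest zero of $\chi$. If $\operatorname{dist}(\zeta)\ge2nr$, then

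$$|\chi(\zeta+r\omega)/\chi(\zeta)|\le(1+1/(2n))^n<1.65,$$

and the test is not positive. If $\operatorname{dist}(\zeta)\le r/4$, the polynomial $\chi(\zeta+r\mu)/\chi(\zeta)=1+\sum_{i=1}^m\gamma_i\mu^i$ has a zero with $|\mu|\le1/4$. The Cauchy–Schwarz inequality gives $\sum|\gamma_i|^2\ge15$. The mean square of this polynomial over the $m'$th roots of unity is then at least 16, and the test is positive.

Applied to (2.9) itself, the claim (4.4) shows that one of the annuli in (a) contains a zero of $\chi$. Hence (a) finds a positive pair. Every positive pair has $\operatorname{dist}(\zeta)<2nr$. Since the probe at $\zeta$ missed, (4.2) and (4.6) give $2\operatorname{dist}(\zeta)/|\zeta|\ge c_1n\eta/4$, and so

$$r\ge c_1\eta|\zeta|/16.\tag{4.7}$$

The rounding errors $O(u)\rho'$ in the next grid are therefore a small fraction of its mesh $r/8$. Some grid point lies within $r/8$ of a zero, and the next scan finds a positive pair.

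As $r$ is halved in every round, (4.7) forces a hit within $O(\ell)$ rounds. There are $O(\log n)=O(\ell)$ scans in (a), and every scan uses $O(n^3)$ probes. □

In what follows, $H=[\,z\ \ H_2\,]$ is the exact Householder matrix defined by $v$. The vector $y$ is the computed one, and $x=Wy$ is the exact product.

**LEMMA 4.3.** *In step 3 of REDUCE,*

$$\|y-Gz\|=O(\tau),\qquad\|\lambda x-Fz\|=O(\tau),\tag{4.8}$$

*and, with $\vartheta=\theta/6$,*

$$|x_i|\ge\vartheta\min(w_i\|y\|,\|x\|)>0,\qquad i=1{:}\,m.\tag{4.9}$$

*Proof.* After the replacement of small entries, $f$ and $g$ differ from $Fz$ and $Gz$ by $O(\eta+\sqrt n\,\theta)=O(\tau)$ in norm. By Lemma 4.1 and (2.2), the vector $h=N(\lambda)^{-1}(f-\lambda Wg)$ has norm $O(\tau)$.

In the first case of (2.3), $y_i=g_i$ and $|\lambda x_i-f_i|\le2|h_i|$. In the second, $\lambda x_i=f_i(1+O(u))$ and $|y_i-g_i|\le2|h_i|+O(u)|f_i|$. The factors 2 allow for rounding in the comparison. This proves (4.8).

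In particular, $\|y\|\le3$ and $|\lambda|\|x\|\le3$. In both cases $|x_i|\ge\frac12\theta\min(w_i,1/|\lambda|)$, and (4.9) follows. □

The next lemma is the reason that no growth factor arises. It needs no assumption on the range of the weights or on the size of the gaps between them.

**LEMMA 4.4.** *Let $w_1>\dots>w_m>0$, and let (4.9) hold with $u\le\vartheta\le1$. Then WEIGHTS computes $\widehat X$, $\widehat Y$, and $W'$ in $O(m^2\ell)$ flops, and there are matrices $X$ and $Y$ that satisfy (2.4) exactly, with*

$$|\widehat X-X|\le O(mu)|X|,\qquad|\widehat Y-Y|\le O(mu)|Y|,$$

$$\|X^*X-I\|=O(m^2u/\vartheta),\qquad\|Y^*Y-I\|=O(m^2u/\vartheta).$$

*Proof.* On the $j$th interval write $\phi=\phi_+-\phi_-$, where

$$\phi_+(t)=\sum_{i\le j}\frac{|x_i|^2}{w_i^2-t},\qquad\phi_-(t)=\sum_{i>j}\frac{|x_i|^2}{t-w_i^2},$$

so that $\psi_j=\phi_+/\phi_-$. From (4.9) and the ordering of the weights,

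$$\|x(j+1{:}\,m)\|\le\frac{\min(|x_j|,|x_{j+1}|)}{\vartheta},\qquad w_j\|y(1{:}\,j)\|\le\frac{|x_j|}{\vartheta}.\tag{4.10}$$

*The bisection.* The first inequality in (4.10) shows that $\phi_-(t)$ lies between $1$ and $\vartheta^{-2}$ times $|x_{j+1}|^2/(t-w_{j+1}^2)$. For $i\le j$ we have $w_i^2/(w_i^2-t)\le w_j^2/(w_j^2-t)$. The second inequality therefore shows that $\phi_+(t)$ lies between $1$ and $\vartheta^{-2}$ times $|x_j|^2/(w_j^2-t)$. Since $s=(t-w_{j+1}^2)/(w_j^2-t)$,

$$\vartheta^2s/s_0\le\psi_j(s)\le\vartheta^{-2}s/s_0.$$

Thus $\psi_j$ is well below 1 at the left end of the starting interval and well above 1 at the right end.

By (2.7), each $d_i(s)$ is computed with relative error $O(u)$, so $\psi_j(s)$ is computed with relative error $O(mu)$. A bisection step halves the logarithmic distance between the endpoints, up to an error $O(u)$. The final endpoints therefore have ratio $1+O(u)$, and their computed values of $\psi_j$ enclose 1. The derivative of $\log|d_i(s)|$ with respect to $\log s$ lies in $[0,1]$, so that of $\log\psi_j(s)$ lies in $[-1,1]$. It follows that $\psi_j(s_j)=1+O(mu)$. If $t_j$ is the point that corresponds exactly to $s_j$, then

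$$|\phi(t_j)|\le\delta\min\bigl(\phi_+(t_j),\phi_-(t_j)\bigr),\qquad\delta=O(mu).\tag{4.11}$$

*Orthogonality of the vectors $\xi_j=\xi(t_j)$.* For $j\ne k$ we use the identity, familiar from divide and conquer methods [9],

$$\xi_j^*\xi_k=\frac{\phi(t_j)-\phi(t_k)}{t_j-t_k}.$$

For one $i\in\{j,j+1\}$ the pole $w_i^2$ lies between $t_j$ and $t_k$. The $i$th entry of $\xi_k$ then shows that $|x_i|\le|t_j-t_k|\,\|\xi_k\|$. By (4.11), the Cauchy–Schwarz inequality, and (4.10),

$$|\phi(t_j)|\le\delta\,\|x(j+1{:}\,m)\|\,\|\xi_j\|\le\frac\delta\vartheta|x_i|\,\|\xi_j\|\le\frac\delta\vartheta|t_j-t_k|\,\|\xi_j\|\|\xi_k\|.$$

The same bound holds for $|\phi(t_k)|$, and so

$$|\xi_j^*\xi_k|\le(2\delta/\vartheta)\,\|\xi_j\|\|\xi_k\|.\tag{4.12}$$

*Orthogonality of the vectors $W\xi_j$.* Replace $(W,x,y,t)$ by $(W^{-1},y,x,1/t)$ and reverse the order of the indices. Condition (4.9) is unchanged. We have

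$$\frac{y_i}{w_i^{-2}-t^{-1}}=-t\,\frac{w_ix_i}{w_i^2-t},\qquad\frac{|y_i|^2}{w_i^{-2}-t^{-1}}=-t\,\frac{|x_i|^2}{w_i^2-t}.$$

The substitution thus takes $\xi_j$ to $-t_jW\xi_j$. It interchanges $\phi_+$ and $\phi_-$ and multiplies both by $t$, so it preserves (4.11). As (4.12) was deduced from (4.9) and (4.11) alone, it holds also for the vectors $W\xi_j$.

*The exact matrices.* Multiply the last $m-j$ entries of $\xi_j$ by $\psi_j(s_j)=1+O(mu)$, and call the result $\widetilde\xi_j$. Then

$$x^*\widetilde\xi_j=\phi_+(t_j)-\psi_j(s_j)\phi_-(t_j)=0.$$

Define $X(:,j)=\widetilde\xi_j/\|\widetilde\xi_j\|$ and $Y=WX(W')^{-1}$, with the computed $W'$. Then (2.4) holds exactly.

Step 2 of WEIGHTS uses only the accurately computed $d_i(s_j)$, products, quotients, and norms. This gives the entrywise bounds, and also $\|Y(:,j)\|=1+O(mu)$. Entrywise relative changes of size $O(mu)$ alter the cosine of an angle by $O(mu)$. By (4.12) and its counterpart, every entry of $X^*X-I$ and $Y^*Y-I$ is therefore $O(mu/\vartheta)$. □

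We can now analyze the recursion.

**THEOREM 4.5.** *Let $F$ and $G$ have order at most $n$ and norm at most 1, let $W$ be any positive diagonal matrix, and assume (4.1). Then REDUCE terminates. There are matrices $\widetilde F$ and $\widetilde G$, with $\widetilde G$ nonsingular, a unitary $Z$, and an upper triangular $U$ whose diagonal entries are the computed eigenvalues, such that*

$$\widetilde FZ=W\widetilde GZU,\qquad\max\bigl(\|\widetilde F-F\|,\ \|\widetilde G-G\|,\ \|\widehat Z-Z\|\bigr)\le cn^5u.\tag{4.13}$$

*Proof.* Step 1 makes the weights strictly decreasing and changes each by a relative amount $O(nu)$. Suppose that a stage begins with $\|F\|,\|G\|\le2$. Then Lemmas 4.1–4.4 apply, with $\vartheta=c_1n^3u/6$. For large $c_1$, both $X^*X$ and $Y^*Y$ are within $1/(2n)$ of $I$. Hence $X$, $Y$, and their pseudoinverses have norm at most $1+1/(2n)$. The computed matrices of the next stage satisfy

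$$\|F'-X^*FH_2\|=O(\eta),\qquad\|G'-Y^*GH_2\|=O(\eta).\tag{4.14}$$

By induction their norms never exceed $e^{1/2}(1+O(n\eta))\le2$. The lemmas therefore apply at every stage.

We construct the perturbations starting from the last stage. For $m=1$, define $\widetilde Fz=\lambda x$ and $\widetilde Gz=y$, and take $U=\lambda$. For $m>1$, suppose that $\widetilde F'Z'=W'\widetilde G'Z'U'$, with $\widetilde G'$ nonsingular. Define $\widetilde F$ and $\widetilde G$ by

$$\begin{aligned}\widetilde Fz&=\lambda x,&\widetilde FH_2&=FH_2+X(X^*X)^{-1}(\widetilde F'-X^*FH_2),\\ \widetilde Gz&=y,&\widetilde GH_2&=GH_2+Y(Y^*Y)^{-1}(\widetilde G'-Y^*GH_2).\end{aligned}$$

Then $X^*\widetilde FH_2=\widetilde F'$ and $Y^*\widetilde GH_2=\widetilde G'$. Put $Z_2=H_2Z'$. Since $X^*W=W'Y^*$,

$$X^*(\widetilde FZ_2-W\widetilde GZ_2U')=\widetilde F'Z'-W'\widetilde G'Z'U'=0.$$

The null space of $X^*$ is spanned by $x=W\widetilde Gz$. The matrix in parentheses is therefore $xh^*$ for some vector $h$. With $Z=[\,z\ \ Z_2\,]$ we obtain

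$$\widetilde FZ=W\widetilde GZ\begin{bmatrix}\lambda&h^*\\0&U'\end{bmatrix}.$$

No bound on $h$ is needed. If $\widetilde G(\alpha z+H_2b)=0$, then multiplication by $Y^*$ gives $\widetilde G'b=0$. So $b=0$, and $\alpha=0$ because $y\ne0$. Thus $\widetilde G$ is nonsingular.

To restore the weights with which the stage began, multiply $\widetilde G$ on the left by a diagonal matrix $I+O(nu)$ and undo the row permutation.

Let $\epsilon_m=\max(\|\widetilde F-F\|,\|\widetilde G-G\|)$ at order $m$. From (4.8) and (4.14),

$$\epsilon_m\le\Bigl(1+\frac1{2n}+O(nu)\Bigr)\epsilon_{m-1}+O(\tau),\qquad\epsilon_0=0.$$

Hence $\epsilon_m=O(n\tau)\le cn^5u$. Accumulating $\widehat Z$ contributes an error $O(\eta)$ per stage. □

Our main result follows.

**THEOREM 4.6.** *Let $A,B\in\mathbb C^{n\times n}$ have no common zero row, and assume (4.1). Let Algorithm RS return $\widehat\lambda_1,\dots,\widehat\lambda_n\in\mathbb C\cup\{\infty\}$ and $\widehat Z$. Then there are complex perturbations satisfying*

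$$\|\Delta a_i\|\le cn^{11/2}u\,\|a_i\|,\qquad\|\Delta b_i\|\le cn^{11/2}u\,\|b_i\|,\qquad i=1{:}\,n,$$

*and unitary $Q$ and $Z$ with $\|\widehat Z-Z\|\le cn^5u$, such that*

$$S=Q^*(A+\Delta A)Z,\qquad T=Q^*(B+\Delta B)Z$$

*are upper triangular, $(s_{ii},t_{ii})\ne(0,0)$, and $s_{ii}/t_{ii}=\widehat\lambda_i$ for all $i$.*

*The algorithm calls the QZ algorithm at most $n$ times. If these calls converge within their sweep limit, it uses $O(n^4\log(n\ell)+n^3\ell)$ flops. In every case it uses $O(n^7\ell)$ flops.*

*Proof.* We absorb the row permutation into $Q$. The RQ factorization satisfies $(C+\Delta C)Z_0=[\,0\ \ \widehat R_0\,]$, where $Z_0$ is exactly unitary and each row of $C$ has relative perturbation $O(n^2u)$. The rows of $C$ are nonzero, so an arbitrarily small further change in $\Delta C$ makes $\widehat R_0$ nonsingular.

Assign each row of $\Delta C$ to the matrix from which that row of $C$ came, leaving the zero rows unchanged. After multiplication by $Z_0$, the last $p$ rows of the perturbed pencil are triangular and have the eigenvalues given in step 4.

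The matrices passed to REDUCE are within $O(\eta)$ of $F_0Z_{01}$ and $G_0Z_{01}$. Their norms are at most 1, since $\|F_0\|_F,\|G_0\|_F\le1/2$. Take $\widetilde F$, $\widetilde G$, $Z_1$, and $U$ from Theorem 4.5, and define the first $n-p$ rows of $A+\Delta A$ and $B+\Delta B$ to be

$$D_A[\,\widetilde F\ \ F_0Z_{02}\,]Z_0^*,\qquad D_B[\,\widetilde G\ \ G_0Z_{02}\,]Z_0^*.$$

The row-wise bounds follow from (4.13) and the choice of $D_A$ and $D_B$.

Let $D_B\widetilde GZ_1=Q_1T_1$ be a QR factorization. Then $T_1$ is nonsingular, and $Q_1^*D_A\widetilde FZ_1=T_1U$ by (4.13). Thus $Q=\operatorname{diag}(Q_1,I)$ and $Z=Z_0\operatorname{diag}(Z_1,I)$ have the stated properties. The operation counts follow from Lemmas 4.2 and 4.4. □

**COROLLARY 4.7.** *Assume (4.1), and let $A\in\mathbb C^{n\times n}$ be arbitrary.*

(a) *For Algorithm RS applied to $A-\lambda I$, there is a Schur decomposition $A+\Delta A=QUQ^*$ with*

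$$\operatorname{diag}(U)=(\widehat\lambda_1,\dots,\widehat\lambda_n),\qquad\|\Delta a_i\|\le cn^6u\|a_i\|\quad(i=1{:}\,n),\qquad\|\widehat Z-Q\|\le cn^6u.$$

(b) *If $A=D_1CD_2$, with given nonsingular diagonal $D_1$ and $D_2$, then Algorithm RS applied to $D_2AD_2^{-1}-\lambda I$ returns the exact eigenvalues of $D_1(C+\Delta C)D_2$, where $\|\Delta C\|_F\le cn^6u\|C\|_F$.*

*Proof.* Let $\Delta_1$ and $\Delta_2$ be the perturbations of $A$ and $I$ in Theorem 4.6, so that $\|\Delta_2\|_F\le cn^6u$. Define $A+\Delta A=(A+\Delta_1)(I+\Delta_2)^{-1}=QST^{-1}Q^*$. Then

$$\Delta A=(\Delta_1-A\Delta_2)(I+\Delta_2)^{-1},$$

which gives the row-wise bound. We may normalize $T$ to have a positive diagonal. Since $(I+\Delta_2)Z=QT$, the perturbation bound for the QR factorization [15, section 19.9] gives $\|Q-Z\|_F=O(\|\Delta_2\|_F)$. This proves (a).

For (b), the matrix $D_2AD_2^{-1}=D_1D_2C$ is formed with entrywise relative errors $O(u)$. By (a), the computed eigenvalues are those of $D_1D_2(C+\Delta C)$, which is similar to $D_1(C+\Delta C)D_2$. □

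Applied to the transposed pencil, Theorem 4.6 gives a backward error of the form postulated in [23, Assumption 1], including the preservation of the zero column. It does so for Algorithm RS, and makes no assertion about the QZ algorithm itself.

## 5. A cheaper method for moderate grading.

Algorithm RS pays for its independence of the weights by treating the eigenvalues one at a time. If a logarithmic dependence on the weights is acceptable, there is a simpler approach, which also allows $A$ and $B$ to be scaled independently on both sides. We split each weight matrix into well conditioned factors and treat the result as a product eigenvalue problem.

For a general product, small errors in the inner factors cannot be moved to the outside without being magnified. The next lemma shows that they can when the factors are diagonal and ordered alike. Its proof uses the damping of triangular matrices by ordered scalings, a device familiar from relative perturbation theory (cf. [7]).

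**LEMMA 5.1.** *Let $W=W_1\cdots W_K$, where each $W_k$ is positive diagonal with nondecreasing diagonal entries. If $\|E_k\|_F\le\delta$ for all $k$ and $K\delta\le1/20$, then*

$$(I+E_1)W_1\cdots(I+E_K)W_K=M^{-1}W(I+L),\qquad\|M-I\|\le2K\delta,\quad\|L\|_F\le2K\delta.$$

*Proof.* Let $\Pi_k=W_1\cdots W_k$. Suppose that the product of the first $k$ perturbed factors is $M_k^{-1}\Pi_k(I+L_k)$, with $L_k$ lower triangular and $\|L_k\|_F\le2k\delta$. This holds for $k=0$ with $M_0=I$ and $L_0=0$.

Write $(I+L_k)(I+E_{k+1})=I+J$, where $J=L_k+E$. Then $\|E\|_F\le1.1\delta$ and $\|J\|\le0.2$. The map taking $U$ to the strictly upper triangular part of $E-UJ$ is a contraction in the Frobenius norm. Its fixed point satisfies $\|U\|_F\le1.4\delta$, and

$$(I-U)(I+J)=I+L',$$

where $L'$ is lower triangular and $\|L'-L_k\|_F\le\|E-UJ\|_F\le2\delta$. The representation therefore holds for $k+1$ with

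$$M_{k+1}=(I-\Pi_kU\Pi_k^{-1})M_k,\qquad L_{k+1}=W_{k+1}^{-1}L'W_{k+1}.$$

Because the diagonals are nondecreasing, neither similarity increases the modulus of any entry. Hence $\|L_{k+1}\|_F\le2(k+1)\delta$, and finally $\|M_K-I\|\le(1+1.4\delta)^K-1\le2K\delta$. □

The periodic QZ algorithm [2], [14], [17] triangularizes a pencil whose two coefficients are given as products, by unitary transformations of the individual factors. If it converges in $O(n)$ sweeps, it costs $O(n^3)$ flops per factor. The computed triangular factors are then exact for data in which each factor has a normwise relative perturbation $O(\eta)$.

Let $A=D_1FD_2$ and $B=D_3GD_4$, where the $D_i$ are diagonal matrices of powers of 2. Then

$$A-\lambda B=D_1(FV-\lambda WG)D_4,\qquad W=D_1^{-1}D_3,\quad V=D_2D_4^{-1}.$$

Put $K=\log_2\kappa_2(W)+\log_2\kappa_2(V)$.

**ALGORITHM WS.** *This algorithm computes the eigenvalues of* (1.1) *by splitting the weights.*

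1. Permute rows and columns so that $W$ and $V$ have nondecreasing diagonals. Move scalar factors into $G$ and $F$ so that both diagonals begin with 1.
2. Write $W=W_1W_2\cdots$, where $(W_k)_{ii}=2$ if $w_i\ge2^k$ and $(W_k)_{ii}=1$ otherwise. Split $V$ in the same way. This gives $K$ factors in all.
3. Apply the complex periodic QZ algorithm to $FV_1V_2\cdots-\lambda\,W_1W_2\cdots G$.
4. For $i=1{:}\,n$, return the products $\alpha_i$ and $\beta_i$ of the $i$th diagonal entries of the two groups of triangular factors.

**THEOREM 5.2.** *Suppose that $(K+1)n^3u$ is below a sufficiently small absolute constant and that the periodic QZ algorithm converges in $O(n)$ sweeps. Then Algorithm WS uses $O((K+1)n^3)$ flops, and for some $\gamma\ne0$,*

$$\det\bigl(D_1(F+\Delta F)D_2-\lambda D_3(G+\Delta G)D_4\bigr)=\gamma\prod_{i=1}^n(\widehat\alpha_i-\lambda\widehat\beta_i),$$

*where*

$$\|\Delta F\|\le c(K+1)n^3u\,\|F\|,\qquad\|\Delta G\|\le c(K+1)n^3u\,\|G\|.$$

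*Proof.* The products in step 4 have relative errors $O(Ku)$. We attribute these to the diagonals of the triangular factors of $F$ and $G$. The computed pairs are then exact for factors $\widetilde F$, $\widetilde G$, $(I+E_k)W_k$, and $(I+E_k')V_k$. The first two have relative perturbations $O(\eta+Ku)$. Since $W_k$ and $V_k$ have condition number at most 2, we have $\|E_k\|_F,\|E_k'\|_F=O(n^3u)$.

By Lemma 5.1 the perturbed pencil equals

$$\widetilde FM_V^{-1}V(I+L_V)-\lambda M_W^{-1}W(I+L_W)\widetilde G.$$

Multiplying by $M_W$ on the left and by $(I+L_V)^{-1}$ on the right gives the equivalent pencil

$$\bigl(M_W\widetilde FM_V^{-1}\bigr)V-\lambda W\bigl((I+L_W)\widetilde G(I+L_V)^{-1}\bigr).$$

The two matrices in large parentheses are $F+\Delta F$ and $G+\Delta G$, and the bounds follow from the lemma. □

If $A$ and $B$ have no zero rows, we can take $D_2=D_4=I$ and let $D_1$ and $D_3$ hold the row norms, rounded to powers of 2. Theorem 5.2 then gives the bounds (1.2) with $\epsilon=O((K+1)n^{7/2}u)$.

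## 6. Concluding remarks.

Row-wise backward stability, uniformly in the weights and including the limiting case of constraints, can be achieved for the whole spectrum of a nonsymmetric pencil. It requires no extra precision and no hypothesis on the conditioning of the data or of the eigenvalues. In contrast to the least squares bounds in [6], the bound contains no growth factor.

The two methods serve different purposes. Algorithm RS always terminates, and its bounds do not involve the weights. Algorithm WS needs little beyond an existing periodic QZ code, and it has the smaller operation count when $K$ is small compared with $n$, but its guarantee is conditional on convergence.

The results are theoretical, and we report no numerical experiments. The powers of $n$ come from worst-case bounds that we have not tried to optimize, and a practical code would need smaller tolerances than $\theta$ and $\tau$. The perturbations may be complex when the data are real, and Algorithm RS does not form $Q$, $S$, or $T$. We do not know whether a bound independent of the weights can be attained in working precision with $O(n^3)$ flops.
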